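# The Cost of Stratifying Dynamic Magic Sets for Disjunctive Datalog Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dynamic Magic Set method (DMS) optimizes queries over stratified disjunctive Datalog programs, but its output need not be stratified. Without disjunction, this defect can be repaired. We ask whether it can be repaired in the presence of disjunction while keeping the number of stable models as small as DMS makes it. Stratification is meant in Przymusinski's sense, in which the head predicates of a rule share a level.

We first show that every program with unrestricted negation is simulated, up to one additional stable model, by the rewriting of a stratified program. We then exhibit a stratified, head-cycle-free program with a single negative literal whose rewriting has at most two stable models on every game forest. Every query-equivalent stratified program, without built-in order or aggregates, has exponentially many stable models on some of these forests. This lower bound is unconditional.

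Finally, we consider polynomial-time transformations that may inspect the database. They can restore stratification at no cost in stable models for head-cycle-free programs. For general programs they cannot do so with polynomial overhead, unless the polynomial hierarchy collapses.

*Key words:* Logic Programming, Stable Models, Magic Sets, Stratification, Expressive Power

## 1 Introduction

Disjunctive Datalog with stratified negation expresses all queries in $\Sigma_2^P$ [12]. A program may have many stable models, and a query asks what holds in some or in all of them. Alviano, Faber, Greco and Leone [2] introduced Dynamic Magic Sets (DMS) to confine this computation to the atoms relevant to the query. Relevance may vary from one stable model to another, and stable models that agree on their relevant parts are merged. The number of stable models of the rewritten program thus measures how much nondeterminism the method leaves.

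DMS does not always preserve stratification. For programs without disjunction this phenomenon is well understood and benign. The rewritten program still has a unique stable model [2, Theorem 3.27], and stratified variants of the rewriting are available [4, 5, 9]. It is natural to ask whether the same is true with disjunction:

*Can the output of DMS always be replaced by a stratified program that answers the query and has about as few stable models?*

Expressive power is no obstacle, since the input program is itself stratified and answers the query. Only the pruning is at stake. We allow the replacement to be any stratified program, however unrelated to Magic Sets. Our contributions are as follows.

▶ We show that the output of DMS is as general as unrestricted negation. For every program $\Pi$ there is a stratified program whose rewriting has, on every database, the stable models of $\Pi$ (extended by auxiliary atoms) and exactly one more (Theorem 3.4).

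▶ We answer the question negatively and unconditionally, for the language without built-in order or aggregates. For a fixed program of seven rules, DMS leaves at most two stable models on every game forest. Every query-equivalent stratified program has $2^{\Omega(n)}$ stable models on some forests with $n$ nodes (Theorem 4.6). This is our main result. It extends Kolaitis's inexpressibility theorem [15] from stratified Datalog to stratified disjunctive programs with subexponentially many stable models.

▶ We consider polynomial-time transformations that see the database and output a ground stratified program. In general, polynomial overhead in the number of stable models would imply $\Sigma_2^P=\mathrm{P}^{\mathrm{NP}}$ (Theorem 5.1). For head-cycle-free programs no overhead is needed (Theorem 5.2).

We use the classical notion of stratification [12, 17], which places the head predicates of a rule on one level. The description in [2] only forbids negative cycles of body-to-head dependencies, and so admits more programs. The difference is essential here. In that wider class every program can be simulated with one additional stable model (Proposition 3.6), so our lower bounds do not hold for it.

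**Organization.** Section 2 recalls stratified programs and DMS. Section 3 proves the simulation theorem, and Section 4 the unconditional lower bound. Section 5 treats transformations that depend on the database. Related work is discussed in Section 6, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Disjunctive Datalog Programs with Stratified Negation

A *program* is a finite set of safe, function-free rules with nonempty disjunctive heads and possibly negated body atoms. A *database* $D$ is a finite set of facts over extensional (EDB) predicates. The other predicates are intensional (IDB). Predicates have positive arity, and `on` and `off` abbreviate the ground atoms `on(0)` and `off(0)`.

We write $\mathcal{SM}(P)$ for the set of stable models of $P$, and $\#(P,D)$ for $|\mathcal{SM}(P\cup D)|$. A ground query is *bravely* true if it holds in some stable model, and *cautiously* true if it holds in all of them. A program is *head-cycle-free* if no two head atoms of a rule have predicates that depend positively on each other. Logarithms are to base 2.

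**Definition 2.1 (Stratified Program [17]).** A program is *stratified* if its predicates can be given levels $0,\dots,s$, with exactly the EDB predicates at level 0, so that in every rule other than an EDB fact:

1. all head predicates have the same level $i$;
2. positive body predicates have level at most $i$, and negated ones have level less than $i$.

We write $P_i$ for the rules with heads of level $i$, and $M_i$ for the atoms of level $i$ in $M$. The subscripts $\le i$ and $<i$ have the obvious meaning. The splitting theorem gives the following description.

**Proposition 2.2 ([16]).** *Let $P$ be stratified. Then $M\in\mathcal{SM}(P\cup D)$ if and only if $M_0$ is the set of EDB facts and, for each $i\ge1$, $M_i$ is a minimal set $K$ of atoms of level $i$ such that $M_{<i}\cup K$ satisfies $P_i$.*

Since heads are nonempty, such a set $K$ always exists. Hence every stable model of $P_{\le i}\cup D$ extends to one of $P\cup D$.

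### 2.2 Dynamic Magic Sets

An adornment $\alpha$ marks each argument of a predicate $p$ as bound or free. The atom $magic(p^\alpha(\bar t))$, which keeps only the bound arguments, is a *magic atom for* $p(\bar t)$. The program $\mathrm{DMS}(Q,P)$ contains the EDB facts of $P$ and a magic fact for the query $Q$. For each adorned predicate $p^\alpha$ reached from $Q$, and each rule with a head atom $p(\bar t)$, it also contains:

- for every other IDB atom $q(\bar s)$ of the rule, a *magic rule* that derives a magic atom for $q(\bar s)$ from $magic(p^\alpha(\bar t))$ and the positive body atoms preceding $q(\bar s)$;
- a *modified rule*, obtained by adding the magic atoms of all head atoms to the body.

Precedence and adornments are determined by a sideways information passing strategy (SIPS). Our constructions use the left-to-right SIPS. Positive body atoms are processed in the written order, bind all their variables, and precede the negative literals and the other head atoms. The results of this subsection hold for every SIPS. In them, the database is regarded as part of $P$.

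**Definition 2.3 (Magic Variant [2]).** The *magic variant* $var(M)$ of an interpretation $M$ is the least set that contains the EDB facts and the magic fact, is closed under the magic rules, and contains every atom of $M$ for which it contains a magic atom.

**Theorem 2.4 ([2]).** *Let $P$ be stratified. Then $P$ and $\mathrm{DMS}(Q,P)$ give the same brave and cautious answers to $Q$. Moreover, let $M'$ be a stable model of $\mathrm{DMS}(Q,P)$ and $A$ its set of non-magic atoms.*

*(a) If $M\in\mathcal{SM}(P)$, then $var(M)\in\mathcal{SM}(\mathrm{DMS}(Q,P))$.*

*(b) Every stable model of $P\cup A$ is a stable model of $P$.*

*(c) If $A\subseteq M\in\mathcal{SM}(P)$, then every atom of $M$ with a magic atom in $M'$ belongs to $M'$.*

In [2], query equivalence is Theorem 3.26 and (a) is Lemma 3.24. Item (b) is shown in the proof of Lemma 3.18, and (c) combines Proposition 3.17 with Theorem 3.11.

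**Lemma 2.5.** *With this notation, $M'=var(M)$ for every stable model $M$ of $P\cup A$. Hence the stable models of $\mathrm{DMS}(Q,P)$ are exactly the magic variants of those of $P$.*

**Proof.** By (b) and (c), $M'$ has all the closure properties of Definition 2.3, so $var(M)\subseteq M'$. By (a), both sets are stable models, so they are equal. Such an $M$ exists because $P\cup A$ is stratified. □

## 3 Simulating Unrestricted Negation with Magic Sets

A stratified program cannot discard a wrong guess, because every stable model of its lower levels survives. We show that DMS can merge all wrong guesses into a single stable model.

### 3.1 Gated Programs

**Definition 3.1 (Gated Program).** A *gated program* consists of a stratified *base* $B$ that does not mention `on` or `off`, the rule `on ∨ off`, and *checks* of the form `off :- on, C`, where $C$ is a conjunction of literals not mentioning `on` or `off`. A stable model of $B\cup D$ *passes* if it makes no ground instance of any such $C$ true.

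A gated program is stratified, with `on` and `off` on a new top level.

**Lemma 3.2.** *Let $P$ be gated and $Q\in\{\mathtt{on},\mathtt{off}\}$. The stable models of $P\cup D$ are the sets $I\cup\{\mathtt{off}\}$ for $I\in\mathcal{SM}(B\cup D)$, and the sets $I\cup\{\mathtt{on}\}$ for those $I$ that pass. All models of the first kind have the same magic variant, which omits `on`. The variants of the second kind contain `on`.*

**Proof.** Given $I$, the set $\{\mathtt{off}\}$ always satisfies the top level, and $\{\mathtt{on}\}$ satisfies it exactly when $I$ passes. Proposition 2.2 gives the first claim.

The rule `on ∨ off` makes the magic atoms for `on` and `off` derive each other, so both belong to every variant. Consider a magic rule that derives any other magic atom from one of these two. It comes from a check, and so has `on` in its body. Therefore the variant of $I\cup\{\mathtt{off}\}$ consists only of the EDB facts, these two magic atoms, and `off`. □

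**Example 3.3 (Game Forests).** A *game forest* is a finite rooted forest in which some leaves are goals. It is stored in the predicates `node`, `root`, `goal` and `move` (from parent to child). A node $x$ is *winning*, written $val(x)=\mathsf W$, if it is a goal or has a losing child. Otherwise it is *losing*, written $val(x)=\mathsf L$. The forest is *winning* if all its roots are. Let $G$ be the following gated program.

```
w(X) ∨ l(X) :- node(X).
win(X) :- goal(X).
win(X) :- move(X,Y), l(Y).
on ∨ off.
off :- on, w(X), not win(X).
off :- on, l(X), win(X).
off :- on, l(X), root(X).
```

The program is non-recursive, hence head-cycle-free. On a forest with $n$ nodes its base has $2^n$ stable models, one for each marking of the nodes by `w` and `l`. By induction from the leaves, only the marking $val$ survives the first two checks. It survives the third exactly when the forest is winning.

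Thus a forest is winning if and only if `on` is bravely true, and if and only if `off` is not cautiously true. By Lemmas 2.5 and 3.2, for either query the rewritten program has two stable models on winning forests and one on all others. □

### 3.2 Simulation Result

**Theorem 3.4.** *For every program $\Pi$, with unrestricted negation, one can construct in polynomial time a stratified program $P_\Pi$ with the following property. For $Q\in\{\mathtt{on},\mathtt{off}\}$, the left-to-right SIPS, and every database $D$, the program $\mathrm{DMS}(Q,P_\Pi)\cup D$ has exactly one stable model without `on`. Restriction to the predicates of $\Pi$ is a bijection from its other stable models to $\mathcal{SM}(\Pi\cup D)$.*

**Proof.** We put the standard guess-and-check treatment of negation (cf. [3, 12]) behind a gate. Level 1 of the base collects the constants of $\Pi\cup D$ in a predicate `dom`. For each IDB predicate $p$ of $\Pi$, it also contains

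```
p⁺(X1,…,Xm) ∨ p⁻(X1,…,Xm) :- dom(X1), …, dom(Xm).
```

The rest of the base is $\Pi$, with each IDB literal $not\ p(\bar t)$ replaced by $p^-(\bar t)$. The IDB predicates of $\Pi$ have level 2. For each such $p$ there are two checks:

```
off :- on, p(X1,…,Xm), p⁻(X1,…,Xm).
off :- on, p⁺(X1,…,Xm), not p(X1,…,Xm).
```

A stable model of level 1 chooses an arbitrary interpretation $J$ of $\Pi\cup D$ with the given EDB facts, where $p(\bar t)\in J$ if and only if $p^+(\bar t)$ holds. Level 2 then chooses a minimal model of the reduct of $\Pi\cup D$ with respect to $J$. The result passes exactly when this minimal model equals $J$. So the passing models correspond bijectively, by restriction, to $\mathcal{SM}(\Pi\cup D)$.

When `on` is true, the first check produces the magic atom for $p$ with all arguments free. Hence, if $I$ passes, $var(I\cup\{\mathtt{on}\})$ agrees with $I$ on all predicates of $\Pi$. The theorem now follows from Lemmas 2.5 and 3.2. □

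There is a fixed program $\Pi$ for which deciding whether $\Pi\cup D$ has a stable model is $\Sigma_2^P$-complete. To obtain one, take a ground brave query of $\Sigma_2^P$-complete data complexity [12] and enforce it by an odd loop. This gives the following.

**Corollary 3.5.** *There is a fixed stratified program $P^*$ for which deciding $\#(\mathrm{DMS}(\mathtt{on},P^*),D)>1$ is $\Sigma_2^P$-complete.*

The same construction explains why condition 1 of Definition 2.1 matters.

**Proposition 3.6.** *For every program $\Pi$ there is a program $\Pi'$ with no negative cycle of body-to-head dependencies such that, for every $D$, the program $\Pi'\cup D$ has one stable model containing `off`, and its other stable models restrict bijectively to $\mathcal{SM}(\Pi\cup D)$.*

**Proof.** In $P_\Pi$, add `on` to the body of every base rule other than an EDB fact. IDB predicates are negated only in checks, and nothing depends on `off`. So there is no negative cycle.

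The EDB facts together with `off` form a minimal model of every reduct. This set is therefore the only stable model containing `off`. In any model of a reduct that omits `off`, the atom `on` is true and the added body atoms have no effect. So the stable models without `off` are those of $P_\Pi\cup D$ without `off`. □

## 4 Lower Bound for Stratified Programs

We now show that no stratified program matches DMS on Example 3.3. Fix a stratified program $R$ that either gives the same brave answer to `on` as $G$ on all game forests, or gives the same cautious answer to `off` on all of them. Let its levels be $0,\dots,s$, and let $k\ge1$ bound its arities and the number of variables in each rule. We count 0 among the constants of $R$, and take nodes to be distinct from these constants.

The idea is as follows. If $R$ has few stable models, each of them is symmetric on most trees. Symmetry alone is not enough, since the true values of the nodes are symmetric too. However, we shall combine it with minimality to show that, on most trees, level $i$ cannot see the values above height $i$. One of these trees can then be replaced by a losing tree without $R$ noticing.

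### 4.1 Forests and Symmetry

Let $W_0$ be a goal leaf and $L_0$ a non-goal leaf. The tree $L_{i+1}$ is a root with $k$ subtrees $W_i$. The tree $W_{i+1}$ is a root with $k$ subtrees $W_i$ and $k$ subtrees $L_i$. The root of $W_i$ is winning and that of $L_i$ is losing. Trees of this kind go back to [8, 15].

Put $h=s+2$, $S=W_h$ and $c=|S|\,2^{|S|}$, where $|S|$ is the number of nodes of $S$. Fix $N\ge1$, and let $F$ be the forest of $N$ copies $S_1,\dots,S_N$ of $S$. Define

$$T=\max\{\#(R,E)\mid E\text{ is a winning forest of }N\text{ trees, each with at most }c\text{ nodes}\}.$$

An automorphism of a tree is required to preserve goals, and is extended by the identity to all other constants. Such maps permute the stable models. A stable model $M$ *breaks* a tree if $g(M)\ne M$ for some automorphism $g$ of that tree.

**Lemma 4.1.** *For every game forest $E$, each stable model $M$ of $R\cup E$ breaks at most $k\log\#(R,E)$ trees.*

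**Proof.** We choose automorphisms $g_i$ and atoms $\alpha_i$ greedily. While some broken tree has no node in $\alpha_1,\dots,\alpha_{i-1}$, pick an automorphism $g_i$ of that tree and an atom $\alpha_i\in M$ with $g_i(\alpha_i)\notin M$. Then $\alpha_i$ mentions that tree, and mentions at most $k$ trees in all. If the process takes $m$ steps, at most $km$ trees are broken.

The $g_i$ act on different trees and so commute. For $X\subseteq\{1,\dots,m\}$, let $g_X=\prod_{i\in X}g_i$. We claim that the $2^m$ stable models $g_X^{-1}(M)$ are distinct.

Let $i$ be the least index on which $X$ and $Y$ differ, say $i\in Y$. Put $\beta=g_{X\cap\{1,\dots,i-1\}}^{-1}(\alpha_i)$. This atom mentions the same trees as $\alpha_i$, and no $g_l$ with $l>i$ acts on those trees. Hence $g_X(\beta)=\alpha_i\in M$, whereas $g_Y(\beta)=g_i(\alpha_i)\notin M$. □

### 4.2 Lifting Stable Models

A set $Z\subseteq\{1,\dots,N\}$ will record the exceptional trees, which we call *frozen*.

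**Definition 4.2 (Labelled Forest).** A *$Z$-forest* is a game forest with the same roots as $F$, with all leaves at depth $h$, and whose $t$-th tree is $S_t$ for each $t\in Z$. A *labelling* is a map $\lambda$ from its nodes to $\{\mathsf W,\mathsf L\}$ such that:

1. all roots are labelled $\mathsf W$;
2. a node and one of its children are never both labelled $\mathsf L$;
3. $\lambda$ agrees with $val$ on the leaves and on the frozen trees.

Labellings of a single unfrozen tree are defined in the same way. A labelling may call an inner node winning without giving it a losing child. Note that $(F,val)$ is a labelled $Z$-forest.

A *tuple over* a forest consists of nodes and constants of $R$. Its *closure* $cl(\bar b)$ consists of its entries, their ancestors, and all roots. The *height* of a node is $h$ minus its depth.

**Definition 4.3 (Matching and Uniformity).** Let $(E,\lambda)$ be a labelled $Z$-forest. A tuple $\bar b$ over $E$ *$(Z,j)$-matches* a tuple $\bar a$ over $F$ if there is a bijection $\varphi:cl(\bar b)\to cl(\bar a)$ with $\varphi(\bar b)=\bar a$ such that:

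1. $\varphi$ preserves the child relation in both directions;
2. $\varphi$ fixes roots, constants of $R$, and nodes of frozen trees;
3. $val(\varphi(x))=\lambda(x)$ for all nodes $x$ of height at most $j$.

A set $I$ of atoms over $F$ is *$(Z,j)$-uniform* if $p(\bar a)\in I\Leftrightarrow p(\bar a')\in I$ whenever $\bar a$, taken in $(F,val)$, $(Z,j)$-matches $\bar a'$.

Uniformity is preserved when $Z$ or $j$ grows.

Every tuple $\bar b$ of length at most $k$ over $(E,\lambda)$ $(Z,h)$-matches some tuple over $F$, which we call a *copy* of $\bar b$. To find one, use the identity on frozen trees and build $\varphi$ from the roots downwards elsewhere. A node has at most $k$ children in $cl(\bar b)$. If it is labelled $\mathsf W$, its image has $k$ children of each value. If it is labelled $\mathsf L$, all its children are labelled $\mathsf W$, and its image has $k$ winning children.

For a $(Z,h)$-uniform set $I$, define its *lift*

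$$I^\lambda=\{p(\bar b)\mid p(\bar a)\in I\text{ for a copy }\bar a\text{ of }\bar b\}.$$

Two tuples that are $(Z,j)$-matched by the same $\bar b$ also $(Z,j)$-match each other. So the choice of copy is immaterial. More generally,

$$\text{if }I\text{ is }(Z,j)\text{-uniform and }\bar b\ (Z,j)\text{-matches }\bar a,\text{ then }\ p(\bar b)\in I^\lambda\Leftrightarrow p(\bar a)\in I.\tag{1}$$

A *$j$-embedding* is an injective map $e$ from $F$ to $E$ that preserves the child relation, fixes roots, frozen trees and constants of $R$, and satisfies $\lambda(e(x))=val(x)$ at heights up to $j$. For such a map, $e(\bar a)$ always $(Z,j)$-matches $\bar a$.

**Lemma 4.4.** *Let $M$ be a $(Z,h)$-uniform stable model of $R\cup F$, and let $(E,\lambda)$ be a labelled $Z$-forest.*

*(a) $M^\lambda$ is a model of $R\cup E$, and $M^\lambda_0$ is the set of EDB facts of $R\cup E$.*

*Suppose in addition that $M_{\le i}$ is $(Z,j)$-uniform.*

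*(b) If $i\ge1$, $K\subseteq M_i^\lambda$, and $M^\lambda_{<i}\cup K$ satisfies $R_i$, then $e(M_i)\subseteq K$ for every $j$-embedding $e$.*

*(c) If every tuple of length at most $k$ over $E$ lies in the image of a $j$-embedding, then $M^\lambda_{\le i}$ is a stable model of $R_{\le i}\cup E$.*

**Proof.** (a) A tuple and its copy satisfy the same EDB facts. For `goal`, this holds because labellings are correct on leaves. A ground instance of a rule over $E$ is given by a tuple of at most $k$ values, and a copy of this tuple gives an instance over $F$. By (1), corresponding atoms of the two instances have the same truth values in $M^\lambda$ and in $M$. The second instance is satisfied, and hence so is the first.

(b) By (1), $e^{-1}(M^\lambda_{<i})=M_{<i}$ and $e^{-1}(K)\subseteq M_i$. Since $e$ maps ground instances to ground instances, $M_{<i}\cup e^{-1}(K)$ satisfies $R_i$ over $F$. The minimality of $M_i$ gives $e^{-1}(K)=M_i$.

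(c) Let $1\le m\le i$. By the hypothesis and (1), every atom of $M_m^\lambda$ lies in $e(M_m)$ for some $j$-embedding $e$. By (b), no proper subset of $M^\lambda_m$ satisfies $R_m$ together with $M^\lambda_{<m}$. Now apply (a) and Proposition 2.2. □

### 4.3 One Height per Level

The next lemma is the core of the argument.

**Lemma 4.5.** *Let $M$ be a $(Z,h)$-uniform stable model of $R\cup F$, and suppose that $M_{\le i}$ is $(Z,i)$-uniform, where $i<s$. Then $M_{\le i+1}$ is $(Z',i+1)$-uniform for some $Z'\supseteq Z$ with $|Z'|\le|Z|+k\log T$.*

**Proof.** We proceed in three steps.

**(1) A larger forest.** For each $t\notin Z$, take a duplicate $S_t^\mu$ of $S_t$ for every labelling $\mu$ of $S_t$ that agrees with $val$ at heights up to $i$. Identify $S_t^{val}$ with $S_t$, and glue all the duplicates at their roots. Leave the frozen trees unchanged. The resulting forest $E$ is winning and its trees have at most $c$ nodes, so $\#(R,E)\le T$.

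Let $\lambda$ label each $S_t^\mu$ according to $\mu$. The labels are not part of the database. The inclusion of $F$ in $(E,\lambda)$ is an $h$-embedding.

Every tuple of length at most $k$ over $E$ lies in the image of an $i$-embedding. Indeed, in each unfrozen tree we can choose $k$ winning and $k$ losing children of the root, including all those in the closure of the tuple. With the root and their descendants, they form a tree isomorphic to $S$. On this tree, $\lambda$ agrees with $val$ up to height $i$.

**(2) A stable model over $E$.** By Lemma 4.4(c), $M^\lambda_{\le i}$ is a stable model of $R_{\le i}\cup E$. By Lemma 4.4(a), we can choose a minimal $K\subseteq M^\lambda_{i+1}$ such that $M^\lambda_{\le i}\cup K$ satisfies $R_{i+1}$. Lemma 4.4(b), applied to the inclusion with $j=h$, gives

$$M_{i+1}\subseteq K\subseteq M^\lambda_{i+1}.\tag{2}$$

By Proposition 2.2, $M^\lambda_{\le i}\cup K$ extends to a stable model $M^*$ of $R\cup E$. Let $Z'$ consist of $Z$ and the indices of the trees broken by $M^*$. Lemma 4.1 gives the required bound on $|Z'|$.

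**(3) Uniformity.** The levels up to $i$ are already $(Z',i+1)$-uniform. Let $p(\bar a)\in M_{i+1}$, and let $\bar a$ $(Z',i+1)$-match $\bar a'$ through $\varphi$. Since matching is symmetric on $F$, it suffices to show that $p(\bar a')\in M$.

For each $t\notin Z'$, define on $S_t$

$$\mu_t(x)=\begin{cases}val(\varphi(x))&\text{if }x\in cl(\bar a),\\ val(x)&\text{if }x\notin cl(\bar a)\text{ and }x\text{ has height at most }i,\\ \mathsf W&\text{otherwise.}\end{cases}$$

This map gives $\mathsf W$ to the root and agrees with $val$ up to height $i$. To see that it is a labelling, let $y$ be a child of $x$ with $\mu_t(y)=\mathsf L$.

- If $y\in cl(\bar a)$, then $x\in cl(\bar a)$ and $\varphi(y)$ is a losing child of $\varphi(x)$. So $\mu_t(x)=\mathsf W$.
- Otherwise $y$ is losing and has height at most $i$. Then $x$ is winning and has height at most $i+1$. Since $\varphi$ preserves values up to that height, each of the three cases gives $\mu_t(x)=\mathsf W$.

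Hence the duplicate $S_t^{\mu_t}$ occurs in $E$. Let $g$ exchange $S_t$ with $S_t^{\mu_t}$ for every $t\notin Z'$. None of these trees is broken by $M^*$, so $g(K)=K$. By (2), $p(\bar a)\in K$, and therefore $p(g(\bar a))\in K\subseteq M^\lambda$.

For every node $x\in cl(\bar a)$ we have $\lambda(g(x))=val(\varphi(x))$. In the trees outside $Z'$, this is the definition of $\mu_t$. In the trees of $Z'$, both $g$ and $\varphi$ fix $x$, and $\lambda(x)=val(x)$. Thus $\bar a'$ is a copy of $g(\bar a)$, through $\varphi\circ g^{-1}$. By (1), $p(\bar a')\in M$. □

We can now prove the main result.

**Theorem 4.6.** *Let $G$ be the program of Example 3.3.*

1. *For $Q\in\{\mathtt{on},\mathtt{off}\}$ and the left-to-right SIPS, $\#(\mathrm{DMS}(Q,G),E)\le2$ for every game forest $E$.*
2. *Let $R$ be a stratified program that agrees with $G$ on the brave query `on` over all game forests, or on the cautious query `off` over all game forests. Then there are $\varepsilon>0$ and arbitrarily large winning forests $E$ with $\#(R,E)\ge2^{\varepsilon n}$, where $n$ is the number of nodes of $E$.*

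**Proof.** Item 1 was shown in Example 3.3. For item 2 we keep the notation of this section. Since $F$ is winning, $R\cup F$ has a stable model $M$ that contains `on` in the brave case, or omits `off` in the cautious case.

Let $Z_0$ index the trees broken by $M$. In $S$, the subtree below a node is determined by the height and value of that node. So every $(Z_0,h)$-matching within $F$ extends, from the roots downwards, to a product of automorphisms of unbroken trees. Hence $M$ is $(Z_0,h)$-uniform. Its EDB part $M_0$ is $(Z_0,0)$-uniform. By Lemma 4.1 and $s$ applications of Lemma 4.5, $M$ is $(Z,s)$-uniform for a set $Z$ with

$$|Z|\le k(s+1)\log T.$$

Suppose that some index $t$ is not in $Z$. Obtain $E'$ from $F$ by replacing $S_t$ with a tree whose root has $2k$ subtrees $W_{h-1}$. This root is losing. Label it $\mathsf W$, and label all other nodes by their values. This defines a labelling $\lambda$ of the $Z$-forest $E'$.

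A tuple of length at most $k$ meets at most $k$ of the new subtrees. Map the $k$ subtrees $W_{h-1}$ of $S_t$ isomorphically onto $k$ new subtrees that include these. Map its $k$ subtrees $L_{h-1}$ into the remaining ones by the inclusion $L_{h-1}\subseteq W_{h-1}$, and fix the other trees. This map preserves values up to height $h-2=s$. It is therefore an $s$-embedding whose image contains the tuple.

By Lemma 4.4(c), $M^\lambda$ is a stable model of $R\cup E'$. It agrees with $M$ on `on` and `off`, since the constant 0 is its own copy. As $E'$ is not winning, $R$ answers the query wrongly, a contradiction.

Hence $|Z|=N$, and $T\ge2^{N/(k(s+1))}$. A forest attaining $T$ has between $N$ and $cN$ nodes. Since $N$ was arbitrary, the claim holds with $\varepsilon=1/(ck(s+1))$. □

The bound is optimal up to $\varepsilon$, because $G$ itself has at most $2^n+1$ stable models. The single negative literal of $G$ is necessary: the rewriting of a negation-free program is negation-free, hence stratified. Disjunction is necessary too, since a stratified program without it has only one stable model.

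## 5 Transformations Depending on the Database

Theorem 4.6 concerns one program that must work for all databases. A system could instead compute, for each database $D$, a ground stratified program $R_D$. Here each ground atom counts as a predicate of its own, so the number of levels may grow with $D$. This setting includes fixed stratified programs with a built-in order, since these can be grounded in polynomial time.

**Theorem 5.1.** *Let $P^*$ be the program of Corollary 3.5. Suppose that a polynomial-time algorithm maps each $D$ to a ground stratified program $R_D$ with the same brave answer to `on` as $P^*\cup D$, and that for some polynomial $q$,*

$$|\mathcal{SM}(R_D)|\le q\big(|D|+\#(\mathrm{DMS}(\mathtt{on},P^*),D)\big).$$

*Then $\Sigma_2^P=\mathrm P^{\mathrm{NP}}$. The same holds with the cautious query `off` in place of the brave query `on`.*

**Proof.** We decide the problem of Corollary 3.5 in polynomial time with an NP oracle. Put $b=q(|D|+1)$. We list the stable models of $(R_D)_{\le i}$ for $i=0,1,\dots$, using Proposition 2.2.

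To extend a listed model by one level, ask the oracle for a set $K$ that satisfies the new level and contains none of the minimal extensions already found. If there is one, shrink it to a minimal one by further oracle calls. This gives a new minimal extension. If there is none, all minimal extensions have been found. Each listed model thus costs polynomial time.

If the list for some level exceeds $b$ entries, stop. Every entry extends to a stable model, so $|\mathcal{SM}(R_D)|>b$. By the assumed bound, the rewritten program then has more than one stable model.

Otherwise we obtain all stable models of $R_D$, and with them the answer to the query. By Theorem 3.4 and Lemma 3.2, the rewritten program has more than one stable model exactly when `on` is bravely true, and exactly when `off` is not cautiously true. □

For head-cycle-free programs the situation is different.

**Theorem 5.2.** *Fix a stratified head-cycle-free program $P$, a query $Q$ and a SIPS. Given $D$, one can compute in polynomial time a ground negation-free program whose stable models restrict bijectively to those of $\mathrm{DMS}(Q,P)\cup D$.*

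**Proof.** Minimal models of ground negation-free head-cycle-free programs can be found and checked in polynomial time [6]. By Proposition 2.2, the same holds for stable models of $P$ extended by any set of facts.

Let $X$ be the set of ground atoms of $\mathrm{DMS}(Q,P)\cup D$. Given $M'\subseteq X$ with non-magic part $A$, compute a stable model $M$ of $P\cup D\cup A$. Accept if $M\in\mathcal{SM}(P\cup D)$ and $var(M)=M'$. By Theorem 2.4 and Lemma 2.5, this polynomial-time test accepts exactly the stable models of the rewritten program. There is at least one.

We finish by saturation [11]. Compile the rejection condition into a circuit with negations only at the inputs. Write this circuit as definite rules that derive an atom $reject$ from the atoms $a\in X$ and new atoms $\bar a$ standing for their negations. For each $a\in X$, add

$$a\vee\bar a.\qquad a\text{ :- }reject.\qquad\bar a\text{ :- }reject.$$

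For an accepted $M'$, let $C(M')$ be the closure of $M'\cup\{\bar a\mid a\in X\setminus M'\}$ under the circuit rules. These sets are models, and they are pairwise incomparable.

Every model contains a complete choice between the atoms $a$ and $\bar a$. If this choice is accepted, the model contains the corresponding $C(M')$. If it is rejected, the model contains $reject$, hence all atoms $a$ and $\bar a$, and hence every $C(M')$. So the sets $C(M')$ are exactly the minimal models. □

Since $G$ is head-cycle-free, Theorem 4.6 does not extend to transformations that depend on the database.

## 6 Related Work

**Magic Sets for stratified Datalog.** Balbin et al. [5] and Chen [9] restore stratification by labelling predicates according to their context. Alviano, Leone, Veltri and Zangari [4] restrict the SIPS so that no new recursion arises among the original predicates. Kemp, Srivastava and Stuckey [14] and Tekle and Liu [18] instead evaluate the unstratified output directly. These results concern programs with one intended model. Theorem 4.6 shows that no extension of such repairs to disjunctive programs can keep the pruning of DMS, as long as it outputs a single stratified program of our language.

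**Magic Sets for disjunctive Datalog.** The static method is due to S. Greco [13]. DMS, its correctness proof and magic variants come from [2], which reports exponential gains over the static method in experiments. Lemma 2.5 is a direct consequence of that work. Our lower bound compares DMS with all stratified programs, including those that determine relevance dynamically. Alviano and Faber [1] extend DMS to super-coherent programs, and Alviano, Faber and Woltran [3] embed reasoning over arbitrary programs into that class. What Theorem 3.4 adds to such embeddings is that DMS itself merges all failed guesses into one stable model.

**Expressive power.** Dahlhaus [10] and Kolaitis [15] separated stratified Datalog from fixpoint logic, the latter using the game trees of Chandra and Harel [8]. With disjunction the game query becomes expressible [12], so an inexpressibility argument cannot apply. Theorem 4.6 replaces it with a quantitative bound. For programs without disjunction, which have one stable model, the bound gives back inexpressibility. Deriving symmetry from small orbits, as in Lemma 4.1, is a familiar idea from choiceless computation [7]. To our knowledge, its combination with minimality in Lemma 4.5 is new.

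## 7 Conclusion

Without disjunction, the loss of stratification under Magic Sets is a removable side effect. With disjunction it is a source of power. The rewriting of a stratified program can simulate any program with one additional stable model, and it can have two stable models on inputs for which every stratified alternative needs exponentially many in the worst case. Access to the database removes this gap for head-cycle-free programs, but not in general unless the polynomial hierarchy collapses.

Our lower bounds count stable models. They do not bound the running time of solvers that answer queries without enumerating models. It remains open to characterize the programs whose rewriting has a stratified replacement with polynomial overhead.
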